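\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Hb}{\overline{H}}
\title{The weak KAM theorem for a nonsmooth Lagrangian\\ from one proximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Averboukh's weak KAM theorem for a continuous
superlinear Lagrangian on the torus, including the near-optimality of proximal
aiming. The proof rests on one inequality for the Moreau--Yosida transform,
obtained by expanding a square and summing over a partition. Applied to a
solution $\varphi$ of the weak KAM equation, it estimates the cost of proximal
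aiming from above. Applied to $-\varphi$, it estimates the cost of every
trajectory from below and shows that $\varphi$ is Lipschitz continuous. We need
no theorem on viscosity solutions, no almost everywhere differentiability and
no mollification.

\medskip\noindent\textbf{MSC (2020):} 49J52, 49L25, 35F21.
\end{abstract}

\section{Introduction}
This paper concerns a calculus of variations problem on the torus $\td$ whose
Lagrangian need not be smooth or convex, and a feedback strategy that is nearly
optimal for it on time intervals of any length.

The setting is as follows. The Lagrangian $L:\td\times\rd\to\mathbb{R}$ is
continuous and superlinear:
\begin{equation}\label{eq:growth}
\lim_{|v|\to\infty}\,\inf_{x\in\td}\frac{L(x,v)}{|v|}=+\infty.
\end{equation}
These are our only assumptions on $L$. The Hamiltonian is
\begin{equation}\label{eq:H}
H(x,p)\triangleq\max_{v\in\rd}\big[pv-L(x,v)\big],
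\end{equation}
and the weak KAM equation for a function $\varphi$ and a constant $\Hb$ reads
\begin{equation}\label{eq:HJ}
H(x,-\nabla\varphi)=\Hb.
\end{equation}
Averboukh \cite[Theorem 5.1]{Av} proved that, for every viscosity solution
$(\varphi,\Hb)$ of~\eqref{eq:HJ}, the infimum of
\begin{equation}\label{eq:cost}
\varphi(x(r))+\int_0^rL(x(t),\dot x(t))\,dt
\end{equation}
over absolutely continuous curves starting at $y$ is $\varphi(y)-\Hb r$, and
that proximal aiming achieves this value up to an error $(r+1)\varepsilon$.
Our purpose is to simplify the proof of this theorem.

For Tonelli Lagrangians, the formula for the infimum belongs to Fathi's weak
KAM theory \cite{Fathi}, which was extended to continuous Hamiltonians in
\cite{FS}. If $L$ is continuous and convex in $v$, the formula follows from the
uniqueness and representation theorem for the Cauchy problem (see
\cite[Theorem 2.9, Proposition 2.10]{DZ}). That argument does not provide a
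feedback.

The proof of the full theorem in \cite{Av} has three parts. First, the
Lipschitz continuity of $\varphi$ is quoted from
\cite[Proposition II.4.1]{BCD}. Second, the upper estimate
of~\eqref{eq:cost} is obtained by the proximal aiming method of Clarke, Ledyaev
and Subbotin \cite{CLS}, a descendant of the extremal shift rule \cite{KS}.
Third, the lower estimate is obtained by a five-step continuation argument that
treats fast and slow pieces of a trajectory separately. This last part can be
replaced by a standard smoothing argument (see \cite[Proposition 5.1]{FM} and,
for the discounted equation, \cite[Proposition 4.3]{DFIZ}). One then needs
Lipschitz regularity, Rademacher's theorem, and a lemma saying that a mollified
subsolution is almost a subsolution, all in addition to proximal aiming.

We show that the computation behind proximal aiming already does the work of
all three parts. Two observations make this possible. The first is that the
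quadratic remainders need not be small relative to each time step, as they are
required to be in \cite{Av}. Only their sum matters, and it tends to zero along
every absolutely continuous curve, even if the velocity is unbounded. The
second is that, in the lower estimate, the equation itself bounds the covectors
that appear. Hence Lipschitz continuity is a consequence of that estimate
rather than a prerequisite for it.

The ingredients are known, and our contribution is the reduction of the whole
theorem to Lemma~\ref{lm:main}. The two pointwise facts behind this lemma come
from \cite{CLS} and are restated for the torus in \cite{Av}.
Section~\ref{sect:upper} is a condensed form of the argument in those papers.
The Moreau--Yosida transform is used for lower estimates in \cite{Av,AV}, and
bounding supergradients by coercivity is standard \cite{BCD}. Summing Taylor
remainders along a partition is familiar from the pathwise It\^o formula
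\cite{Fo}.

The rest of the text runs as follows. Section~\ref{sect:notation} contains the
definitions and the lemma. Sections~\ref{sect:upper} and~\ref{sect:lower} apply
it to supersolutions and subsolutions respectively. The weak KAM theorem is
deduced in Section~\ref{sect:KAM}. No result cited above is used in the proofs.

\section{Definitions and notation}\label{sect:notation}
\subsection{Phase space and admissible trajectories}
We write $\td\triangleq\rd/\mathbb{Z}^d$ and
$\rho(x,y)\triangleq\min\{|w|:\,w\in\rd,\ x+w=y\}$. Velocities are columns,
covectors are rows, and $\top$ means transposition.

A \emph{controlled process} on $[0,r]$ is a pair $(x(\cdot),v(\cdot))$ with
$v(\cdot)\in L^1([0,r];\rd)$ and $x(s)=x(0)+\int_0^sv(t)dt$ in $\td$ for all
$s\in[0,r]$. Since $L$ is bounded below, $\int_0^rL(x(t),v(t))dt$ is defined,
possibly as $+\infty$. For a partition $\Delta=\{0=t_0<\dots<t_n=r\}$, we put
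$d(\Delta)\triangleq\max_i(t_{i+1}-t_i)$.

\subsection{Hamiltonian and viscosity solutions}
For $A>0$ and $\delta\geq0$, put
\[
\omega_A(\delta)\triangleq
\max\big\{|L(x,v)-L(z,v)|:\,\rho(x,z)\leq\delta,\ |v|\leq A\big\}.
\]
This function is nondecreasing in $\delta$ and tends to $0$ as
$\delta\downarrow0$, by uniform continuity. Given $R\geq0$,
condition~\eqref{eq:growth} provides $A(R)>0$ such that
$L(x,v)>R|v|+L(x,0)$ for all $x\in\td$ and $|v|>A(R)$. If $|p|\leq R$, such a
$v$ gives a smaller value in~\eqref{eq:H} than $v=0$. Thus the maximum is
attained, \emph{every maximizer satisfies $|v|\leq A(R)$}, and
\begin{equation}\label{eq:Hmod}
|H(x,p)-H(z,p)|\leq\omega_{A(R)}(\rho(x,z))\quad\text{whenever }|p|\leq R.
\end{equation}

The Hadamard subdifferential $\partial^-\phi(x)$ of $\phi:\td\to\mathbb{R}$
consists of the covectors $p$ such that
\[
\liminf_{h\downarrow0,\ w'\to w}\frac{\phi(x+hw')-\phi(x)}{h}\geq pw
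\quad\text{for all }w\in\rd.
\]
The superdifferential is $\partial^+\phi(x)\triangleq-\partial^-(-\phi)(x)$.

\begin{definition}
Let $\varphi:\td\to\mathbb{R}$ and $\Hb\in\mathbb{R}$. We call $(\varphi,\Hb)$
\begin{itemize}
\item a \emph{supersolution} of~\eqref{eq:HJ} if $\varphi$ is lower
semicontinuous and $H(x,-p)\geq\Hb$ for all $x\in\td$,
$p\in\partial^-\varphi(x)$;
\item a \emph{subsolution} of~\eqref{eq:HJ} if $\varphi$ is upper
semicontinuous and $H(x,-p)\leq\Hb$ for all $x\in\td$,
$p\in\partial^+\varphi(x)$;
\item a \emph{viscosity solution} of~\eqref{eq:HJ} if it has both properties.
\end{itemize}
\end{definition}

\subsection{Moreau--Yosida transform}
Let $\phi:\td\to\mathbb{R}$ be lower semicontinuous, and let $\varkappa>0$. Set
\[
\phi_\varkappa(x)\triangleq
\min_{b\in\rd}\Big[\phi(x+b)+\frac{|b|^2}{2\varkappa}\Big].
\]
The minimum exists because $\phi$ is lower semicontinuous and bounded below.
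Let $b_\varkappa[x]$ be any minimizer, and put
$p_\varkappa[x]\triangleq-\varkappa^{-1}b_\varkappa[x]^\top$. Clearly,
\begin{equation}\label{eq:sandwich}
\phi(x+b_\varkappa[x])\leq\phi_\varkappa(x)\leq\phi(x).
\end{equation}

\begin{lemma}\label{lm:main}
For each $x\in\td$,
\begin{equation}\label{eq:subgrad}
p_\varkappa[x]\in\partial^-\phi(x+b_\varkappa[x]).
\end{equation}
Further, let $(x(\cdot),v(\cdot))$ be a controlled process on $[0,r]$, and let
$\{t_i\}_{i=0}^n$ be a partition with
$\int_{t_i}^{t_{i+1}}|v(t)|dt\leq\lambda$ for all $i$. For
$t\in[t_i,t_{i+1})$, put
\[
p(t)\triangleq p_\varkappa[x(t_i)],\qquad
z(t)\triangleq x(t_i)+b_\varkappa[x(t_i)].
\]
Then $\rho(x(t),z(t))\leq\lambda+\varkappa|p(t)|$, and
\begin{equation}\label{eq:chain}
\phi_\varkappa(x(r))-\phi(x(0))\leq
\int_0^rp(t)v(t)\,dt+\frac{\lambda}{2\varkappa}\int_0^r|v(t)|\,dt.
\end{equation}
\end{lemma}
\begin{proof}
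Write $b=b_\varkappa[x]$, $p=p_\varkappa[x]$, $z=x+b$. Given $u,w\in\rd$, use
$b+u-w$ as a competitor in the definition of $\phi_\varkappa(x+w)$ and expand
the square:
\begin{equation}\label{eq:square}
\phi_\varkappa(x+w)-\phi_\varkappa(x)\leq
\phi(z+u)-\phi(z)+p(w-u)+\frac{|w-u|^2}{2\varkappa}.
\end{equation}
For $w=0$, this says that $\phi(z+u)-\phi(z)\geq pu-|u|^2/(2\varkappa)$, which
implies~\eqref{eq:subgrad}.

Now take $u=0$, $x=x(t_i)$ and $w=\int_{t_i}^{t_{i+1}}v(t)dt$
in~\eqref{eq:square}. Here $|w|^2\leq\lambda\int_{t_i}^{t_{i+1}}|v(t)|dt$.
Summing over $i$ and using $\phi_\varkappa(x(0))\leq\phi(x(0))$, we
get~\eqref{eq:chain}. Finally, for $t\in[t_i,t_{i+1})$, we have
$\rho(x(t),x(t_i))\leq\lambda$ and $\rho(x(t_i),z(t))\leq\varkappa|p(t)|$.
\end{proof}

\section{Feedback strategies and upper estimate}\label{sect:upper}
In this section, $b_\varkappa$ and $p_\varkappa$ correspond to $\phi=\varphi$.
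The \emph{proximal aiming strategy} of \cite{Av} is an arbitrary selection
\begin{equation}\label{eq:aim}
\mathbf{v}_\varkappa[x]\in\operatorname*{Argmax}_{v\in\rd}
\big[-p_\varkappa[x]v-L(x+b_\varkappa[x],v)\big].
\end{equation}
It is implemented step by step, as in \cite{KS}. Given $y\in\td$ and a
partition $\Delta=\{t_i\}_{i=0}^n$ of $[0,r]$, the rule
\[
x(0)=y,\qquad v(t)=\mathbf{v}_\varkappa[x(t_i)]\quad\text{for }t\in[t_i,t_{i+1})
\]
determines a controlled process. We denote it by
$(x_{y,\varkappa,r,\Delta}(\cdot),v_{y,\varkappa,r,\Delta}(\cdot))$.

\begin{theorem}\label{th:upper}
Suppose that $(\varphi,\Hb)$ is a supersolution of~\eqref{eq:HJ} and $\varphi$
is Lipschitz continuous. For each $\varepsilon>0$, there is $\varkappa_0>0$
such that
\begin{equation}\label{eq:upper}
\varphi(x_{y,\varkappa,r,\Delta}(r))
+\int_0^rL\big(x_{y,\varkappa,r,\Delta}(t),v_{y,\varkappa,r,\Delta}(t)\big)dt
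\leq\varphi(y)-\Hb r+(r+1)\varepsilon
\end{equation}
for all $\varkappa\in(0,\varkappa_0]$, $y\in\td$, $r>0$ and all partitions
$\Delta$ of $[0,r]$ with $d(\Delta)\leq\varkappa^2$.
\end{theorem}
\begin{proof}
Let $K$ be a Lipschitz constant of $\varphi$. For $b=b_\varkappa[x]$, the
inequality $\varphi_\varkappa\leq\varphi$ gives
$|b|^2/(2\varkappa)\leq\varphi(x)-\varphi(x+b)\leq K|b|$. Hence
$|b|\leq2K\varkappa$ and, by~\eqref{eq:sandwich},
\[
|p_\varkappa[x]|\leq2K,\qquad\varphi(x)\leq\varphi_\varkappa(x)+2K^2\varkappa.
\]
Drop the subscripts of the process. Its velocities are maximizers
in~\eqref{eq:aim}, so $|v(t)|\leq A\triangleq A(2K)$. Thus Lemma~\ref{lm:main}
applies with $\phi=\varphi$ and $\lambda=A\varkappa^2$. By~\eqref{eq:aim},
\eqref{eq:subgrad} and the supersolution property,
\[
p(t)v(t)+L(z(t),v(t))=-H(z(t),-p(t))\leq-\Hb.
\]
Replacing $z(t)$ by $x(t)$ in $L$ costs at most
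$\omega_A(A\varkappa^2+2K\varkappa)$. Therefore~\eqref{eq:chain} yields
\begin{multline*}
\varphi(x(r))+\int_0^rL(x(t),v(t))dt\\
\leq\varphi(y)-\Hb r+2K^2\varkappa
+r\Big[\omega_A(A\varkappa^2+2K\varkappa)+\frac{A^2\varkappa}{2}\Big].
\end{multline*}
The term $2K^2\varkappa$ and the bracket do not depend on $y$, $r$, $\Delta$,
and both are at most $\varepsilon$ for all sufficiently small $\varkappa$.
\end{proof}

\section{Lower estimate}\label{sect:lower}
The next statement is \cite[Theorem 4.1]{Av} without the assumption of
Lipschitz continuity.

\begin{theorem}\label{th:lower}
If $(\varphi,\Hb)$ is a subsolution of~\eqref{eq:HJ}, then every controlled
process on $[0,r]$ satisfies
\[
\varphi(x(r))+\int_0^rL(x(t),v(t))dt\geq\varphi(x(0))-\Hb r.
\]
\end{theorem}
\begin{proof}
This time we take $\phi=-\varphi$. The subsolution property says that
$H(z,p)\leq\Hb$ for all $p\in\partial^-\phi(z)$. Testing~\eqref{eq:H} with unit
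vectors, we see that every such $p$ satisfies
\begin{equation}\label{eq:K}
|p|\leq K\triangleq\max\big\{|L(x,v)+\Hb|:\,x\in\td,\ |v|=1\big\}.
\end{equation}
By~\eqref{eq:subgrad}, $|p_\varkappa[x]|\leq K$ and
$|b_\varkappa[x]|\leq K\varkappa$ for all $x\in\td$. Put $A\triangleq A(K)$.

The function $s\mapsto\int_0^s|v(t)|dt$ is uniformly continuous, so
Lemma~\ref{lm:main} applies with $\lambda=\varkappa^2$ to any sufficiently fine
partition. By~\eqref{eq:H}, \eqref{eq:Hmod} and the inequality
$H(z(t),p(t))\leq\Hb$,
\[
p(t)v(t)-L(x(t),v(t))\leq H(x(t),p(t))\leq\Hb+\omega_A(\varkappa^2+K\varkappa).
\]
Inserting this into~\eqref{eq:chain} and using~\eqref{eq:sandwich}, we obtain
\begin{multline*}
\varphi(x(0))\leq\varphi\big(x(r)+b_\varkappa[x(r)]\big)
+\int_0^rL(x(t),v(t))dt+\Hb r\\
+r\,\omega_A(\varkappa^2+K\varkappa)+\frac{\varkappa}{2}\int_0^r|v(t)|dt.
\end{multline*}
Let $\varkappa\downarrow0$. The last two terms vanish and
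$b_\varkappa[x(r)]\to0$, so the upper semicontinuity of $\varphi$ gives the
claim.
\end{proof}

\begin{corollary}\label{cor:lip}
If $(\varphi,\Hb)$ is a subsolution of~\eqref{eq:HJ}, then $\varphi$ is
Lipschitz continuous with the constant $K$ from~\eqref{eq:K}.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:lower} to a shortest segment from $x$ to $y$ traversed at
unit speed. This gives $\varphi(x)-\varphi(y)\leq K\rho(x,y)$.
\end{proof}

\section{Weak KAM theorem}\label{sect:KAM}
For $\phi\in C(\td)$, the Lax--Oleinik operator is given by
\[
T_r^+\phi(y)\triangleq\inf\Big\{\phi(x(r))+\int_0^rL(x(t),v(t))dt\Big\},
\]
where the infimum runs over the controlled processes on $[0,r]$ with $x(0)=y$.
We can now prove \cite[Theorem 5.1]{Av}.

\begin{theorem}\label{th:KAM}
Every viscosity solution $(\varphi,\Hb)$ of~\eqref{eq:HJ} satisfies
\[
T_r^+\varphi=\varphi-r\Hb\quad\text{for all }r>0.
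\]
Moreover, for each $\varepsilon>0$, there is $\varkappa_0>0$ such that, for all
$\varkappa\in(0,\varkappa_0]$, $y\in\td$ and $r>0$,
inequality~\eqref{eq:upper} holds as soon as $d(\Delta)\leq\varkappa^2$. In
particular,
\begin{multline*}
\limsup_{d(\Delta)\downarrow0}\Big[\varphi(x_{y,\varkappa,r,\Delta}(r))
+\int_0^rL\big(x_{y,\varkappa,r,\Delta}(t),v_{y,\varkappa,r,\Delta}(t)\big)dt\Big]\\
\leq\varphi(y)-\Hb r+(r+1)\varepsilon.
\end{multline*}
\end{theorem}
\begin{proof}
Theorem~\ref{th:lower} gives $T_r^+\varphi\geq\varphi-r\Hb$. By
Corollary~\ref{cor:lip}, $\varphi$ is Lipschitz continuous, so
Theorem~\ref{th:upper} gives the second assertion. It follows that
$T_r^+\varphi\leq\varphi-r\Hb+(r+1)\varepsilon$ for every $\varepsilon>0$,
which proves the equality.
\end{proof}

The conclusion for the averaged cost (cf.\ \cite[Corollary 5.2]{Av}) follows at
once.

\begin{corollary}
In the setting of Theorem~\ref{th:KAM}, the infimum of
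$\frac1r\int_0^rL(x(t),v(t))dt$ over the controlled processes with $x(0)=y$
tends to $-\Hb$ as $r\to\infty$, uniformly in $y$. For
$\varkappa\in(0,\varkappa_0]$,
\[
\limsup_{r\to\infty}\,\limsup_{d(\Delta)\downarrow0}\,
\frac1r\int_0^rL\big(x_{y,\varkappa,r,\Delta}(t),v_{y,\varkappa,r,\Delta}(t)\big)dt
\leq-\Hb+\varepsilon.
\]
\end{corollary}
\begin{proof}
Let $M\triangleq\max\varphi-\min\varphi$. By Theorem~\ref{th:lower}, the
averaged cost of every process is at least $-\Hb-M/r$. By~\eqref{eq:upper},
that of proximal aiming with $\varkappa\leq\varkappa_0$ and
$d(\Delta)\leq\varkappa^2$ is at most $-\Hb+\varepsilon+(M+\varepsilon)/r$.
Since $\varepsilon>0$ is arbitrary, both claims follow.
\end{proof}

\end{document}
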